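\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Client Selection with Unknown Data Heterogeneity:\\ How Many Rounds of Full Participation Are Needed?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a cohort of fast clients can stand in for the whole population if its gradient is close to the global gradient. The server does not know which cohort has this property, and finding out means waiting for the slow clients. We bound the cost of finding out from above and below. Suppose that the global loss is smooth, that clients report exact losses and gradients, and that the average of some unknown $k$ out of $m$ clients has relative gradient error at most a fixed $\beta<1$. Let $N$ be the iteration bound of gradient descent. We give a randomized scheme whose expected runtime, excluding server computation, is that of $O(N)$ rounds with the unknown cohort plus
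\[
O\Big(k\log\frac{em}{k}\cdot\frac{\log N}{\log\log N}\Big)
\]
rounds of full participation. Conversely, with $n$ fast clients and one straggler, every algorithm must wait for the straggler $\Omega(k\log(n/k)\log\kappa/\log\log\kappa)$ times on some P\L{} loss of condition number $\kappa$. This holds when $n/k$ exceeds a fixed power of $\log\kappa$ and $\kappa$ exceeds a fixed power of $k\log n$. In the corresponding range, the two bounds determine the minimax runtime of finding a stationary point up to constants. If the straggler reports gradients but no losses, $\Omega(\min\{n,\kappa^{c}\})$ waits are needed even for $k=1$, for a constant $c>0$.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data held by many devices, called \emph{clients}~\cite{fedavg}. A synchronous round lasts as long as its slowest participant, so the server would like to use only fast clients. Since clients hold different data, this works only if the chosen clients represent the others.

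Harshvardhan, Yu, \v{S}imuni\'c Rosing and Mazumdar~\cite{source} turn this tradeoff into an optimization problem. They bound the gradient difference of each pair of clients by constants $B_{i,j}$ and $\Gamma_{i,j}$, derive a runtime bound for each weighted subset of clients, and select the subset with the best bound. We call a weighted subset a \emph{cohort}. The constants have to be learned, and a main concern of~\cite{source} is the \emph{warm-up} this requires. Warm-up rounds involve every client, and ten of them take several hours in the network simulated there.

For linear regression one warm-up round is enough, because the feature covariances determine the $B_{i,j}$. The convergence theory of~\cite{source}, however, covers all smooth Polyak--\L{}ojasiewicz (P\L) losses. For these the constants are suprema over all models, and a cohort that looks representative at the start may fail later. This raises the following question.
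\begin{quote}
\emph{If the heterogeneity is unknown, how many rounds of full participation are needed to train as fast as the best cohort in hindsight?}
\end{quote}

\subsection{Main Contributions}

Throughout, the global loss is smooth, reports are exact, server computation is not charged, and constants depend on a fixed relative error $\beta<1$. We write $N$ for the iteration bound of gradient descent, $\tau_m$ for the largest delay, and
\[
\Lambda(x)=\frac{\log x}{\log\log x}.
\]

\textbf{Algorithm Design} Our scheme, \texttt{AuditedVoting}, never estimates the heterogeneity. Candidate cohorts vote on each step, and occasional full rounds remove candidates that were wrong. Take any cohort of $k$ clients with delay $\tau$ and relative gradient error at most $\beta$, whose weights are equal or are multiples of $1/m$ as in~\cite{source}. Without knowing the cohort, $k$ or $\tau$, the scheme has expected runtime
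\[
O\big(\tau N+\tau_m\,k\log(em/k)\,\Lambda(N)\big)
\]
for both P\L{} and general non-convex losses (Theorem~\ref{thm:hindsight}). Nothing is assumed about the other cohorts. The server's computation is exponential in $k$. Under bounded dissimilarity we also give a polynomial-time variant with logarithmic overhead (Proposition~\ref{prop:efficient}).

\textbf{Theoretical Optimality} With $n$ fast clients and one straggler, the overhead is optimal among all randomized algorithms, including the factor $\log\log N$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). We prove this when $n/k\ge(\log N)^{C}$ and $N\ge(k\log n)^{C}$, and in the P\L{} case when the target error is not exponentially small in the condition number. Thus naming the cohort takes about $k\log(n/k)$ bits, but each bit costs about $\Lambda(N)$ full rounds. The lower bound holds even if the server knows the fast clients' losses completely and receives higher derivatives from the straggler.

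\textbf{Loss Values Are Necessary} If the straggler reports only gradients, the number of waits is $\Omega(\min\{n,\kappa^{c}\})$ on P\L{} losses of condition number $\kappa$, even when one fast client has exactly the global loss (Proposition~\ref{prop:gradonly}). One extra scalar per report lowers this to $O(\log n\cdot\Lambda(\kappa))$ at the same constant accuracy.

\section{Related Works}

\textbf{Client Selection in FL} Representing unselected clients by selected proxies comes from gradient coresets~\cite{craig} and DivFL~\cite{divfl}. Delays are taken into account in~\cite{flanp,luo,source}. The guarantees of~\cite{luo,source} depend on parameters that are estimated in a warm-up. Minimax runtimes with heterogeneous worker speeds are studied in~\cite{tr23}, and under similarity assumptions on all workers in~\cite{tyurin26}. These results do not concern the cost of discovering which workers are representative.

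\textbf{Optimization with Proxies} Woodworth, Mishchenko and Bach~\cite{wmb} save expensive gradients with a cheap proxy that is known to be good. Closest to our question is MeritFed~\cite{meritfed}, which competes with an unknown group of helpful clients on smooth and P\L{} losses. It allows stochastic gradients, but it consults the target loss in every iteration, which here means order $N$ full rounds. Gupta and Li~\cite{guptali} use a trusted oracle to certify progress when the biases of cheaper oracles are unknown. Dorn~\cite{dorn} studies query complexity when gradient predictors fail on an unknown sparse set of components. We know of no earlier matching bounds for an unknown cohort with relative gradient error.

\textbf{Techniques} Removing inconsistent candidates is the halving method~\cite{littlestone}, and bounds of the shape $(X/\log X)\log|\cH|$ occur in learning with membership queries~\cite{hegedus}. Bisecting a long computation to find a faulty step is the idea behind refereed delegation~\cite{crr}. Chewi, Bubeck and Salim~\cite{cbs} use bisection on loss values, and a periodic sawtooth, to separate value queries from gradient queries in one dimension. We borrow their sawtooth and chain copies of it, in the spirit of~\cite{carmon}. To write the resulting losses as averages of $k$ clients we use Schulman's tree codes~\cite{schulman}.

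\section{Motivation}

Suppose that one of $H$ candidate cohorts is accurate. The server could train with each candidate and test the results, which takes $H$ full rounds. It could also compare the candidates with the global gradient at every step, which takes $N$ full rounds. To do better, it must check many steps with one round and test many candidates at once.

\paragraph{Key Insights} Loss values allow the first. If the loss has fallen as promised over a stretch of steps, no step in the stretch needs to be examined. If it has not, about $\log N$ full rounds locate a faulty step by bisection.

Voting allows the second. If at least a fraction $p$ of the candidates must be wrong at the current point, one full round reduces the logarithm of their number by about $p$. Otherwise there is a near consensus, and the server follows it. If the consensus was wrong, a bisection reduces that logarithm by $\log(1/p)$. The gains per full round are $p$ and $\log(1/p)/\log N$, and they balance at $p\approx1/\Lambda(N)$. Section~\ref{sec:scheme} makes this outline precise, and Section~\ref{sec:lower} shows that no algorithm gains faster.

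\section{Problem Setting}

There are $m$ clients with differentiable losses $f_i:\R^d\to\R$ and known delays $0<\tau_1\le\dots\le\tau_m$. The global loss is $f=\frac1m\sum_i f_i$, and $f^\star=\inf f$. In a round, the server sends a point $w$ to a set $S$ of clients, and each $i\in S$ returns $f_i(w)$ and $\nabla f_i(w)$. The round takes time $\max_{i\in S}\tau_i$. A \emph{full round} has $S=[m]$. This is the model analyzed in~\cite{source}, with the loss value added to each report.

\begin{assumption}[Loss]\label{ass:loss}
$\nabla f$ is $L$-Lipschitz and $f(0)-f^\star\le\Delta$. The server has one of two tasks and knows its parameters.
\begin{description}
\item[(P\L)] $\norm{\nabla f}^2\ge2\mu(f-f^\star)$, and the goal is $f(w)-f^\star\le\epsilon$, where $\epsilon<\Delta$. Put $\kappa=L/\mu$, $\nu=\sqrt{2\mu\epsilon}$ and $N=\lceil\kappa\log(e\Delta/\epsilon)\rceil$.
\item[(NC)] The goal is $\norm{\nabla f(w)}\le\nu$. Put $N=\lceil L\Delta/\nu^2\rceil$.
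\end{description}
\end{assumption}
In both tasks a point with $\norm{\nabla f(w)}\le\nu$ is a solution. If $N<16$ we replace it by $16$.

\begin{definition}[Accurate Cohort]
A cohort is a probability vector $\alpha\in\R^m$. Its loss is $f_\alpha=\sum_i\alpha_if_i$, its size $k_\alpha$ is the number of nonzero weights, and its delay is $\tau_\alpha=\max\{\tau_i:\alpha_i>0\}$. It is \emph{simple} if its nonzero weights are all equal or are all multiples of $1/m$. It is \emph{$\beta$-accurate} if
\begin{equation}\label{eq:acc}
\norm{\nabla f_\alpha(w)-\nabla f(w)}\le\beta\norm{\nabla f(w)}
\end{equation}
at every $w$ with $\norm{\nabla f(w)}>\nu$.
\end{definition}

This covers the subsets of~\cite{source}. Their weights are multiples of $1/m$, and the proof of~\cite[Lemma~1]{source} bounds the left side of~\eqref{eq:acc} by $\sqrt{B_S/2}\,\norm{\nabla f(w)}+\sqrt{\Gamma_S/2}$. Here $B_S$ and $\Gamma_S$ are computed from the pairwise constants. Theorem~2 of~\cite{source} requires $B_S<1$ and has error floor $\Gamma_S/(\mu(1-B_S))$. If $\epsilon$ is at least four times this floor, the cohort is $\beta$-accurate with $\beta=1/\sqrt2+1/4<0.96$.

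\textit{Notation:} We fix $\beta\in(0,1)$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\beta$ only, and $\lesssim$ hides absolute constants. Logarithms are natural, and $x_+=\max\{x,0\}$.

\section{Proposed Client Selection Scheme}\label{sec:scheme}

We first compete with a given finite set $\cH$ of cohorts and then with all simple cohorts. All proofs are in the Appendix.

\subsection{\texttt{AuditedVoting}}

Put $\gamma=\sqrt{1-\beta^2}$, $\lambda=\frac{1+\beta}{1-\beta}$ and $p=1/\Lambda(N)$. The server keeps an \emph{anchor} $\bar w$, initially $0$, and a set $V$ of surviving cohorts, initially $\cH$. A \emph{fast round} queries the clients used by the cohorts in $\cH$.

To \emph{audit} a point $w$, the server runs a full round there. If $\norm{\nabla f(w)}\le\nu$, it will stop at the end of the current epoch and output $w$. Otherwise it deletes from $V$ every cohort that violates~\eqref{eq:acc} at $w$. An accurate cohort is never deleted.

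The scheme repeats the epoch in Algorithm~\ref{alg:epoch}, whose length is a parameter $T\le N$. Step $r$ promises a decrease $c_r$. We call it \emph{wild} if $\norm{\nabla f(w_r)}>\lambda s_r/(1-\beta)$, and we define its \emph{excess} as
\[
e_r=f(w_{r+1})-f(w_r)+2c_r .
\]
The total excess of an interval of steps is known once its two endpoints have been audited. \texttt{Bisect} starts from an interval of positive excess. It splits the interval into two nearly equal halves, audits the iterate at the split, and moves to a half with probability proportional to the positive part of its excess. It repeats this until one step remains.

\begin{algorithm}[t]
\caption{One epoch of \texttt{AuditedVoting}}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $U\gets V$, $w_0\gets\bar w$
\FOR{$r=0$ to $T-1$}
\STATE Run a fast round at $w_r$ and form $g_\alpha=\nabla f_\alpha(w_r)$ for $\alpha\in U$
\STATE Find $s_r\ge(1-\beta)\nu$ such that at least $(1-p)|U|$ of the norms $\norm{g_\alpha}$ lie in $[s_r,\lambda s_r]$
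\STATE If there is no such $s_r$, audit $w_r$ and \textbf{fail}\label{line:split}
\STATE $\bar g_r\gets\frac1{|U|}\sum_{\alpha\in U}g_\alpha/\norm{g_\alpha}$, where $0/0=0$
\STATE $w_{r+1}\gets w_r-\frac{\gamma s_r}{4L}\bar g_r$, \quad $c_r\gets\frac{\gamma^2s_r^2}{64L}$
\ENDFOR
\STATE $R_r\gets c_r+\dots+c_{T-1}$ for all $r$, \quad $i\gets\arg\min_r c_r$, \quad $j\gets\arg\max_r R_r/c_r$
\STATE Audit $w_0,w_i,w_j,w_T$. If step $i$ or step $j$ is wild, \textbf{fail}\label{line:wild}
\IF{$f(w_a)-f(w_T)<R_a$ for some $a\in\{0,j\}$}
\STATE Audit one $w_r$ with $a\le r<T$, drawn with probability $c_r/R_a$
\STATE With probability $1/\log N$, run \texttt{Bisect} on steps $a,\dots,T-1$. In either case \textbf{fail}\label{line:probe}
\ENDIF
\STATE Set $\bar w$ to whichever of $w_i,w_T$ has the smaller loss, and \textbf{succeed}
\end{algorithmic}
\end{algorithm}

The next two lemmas hold for every nonempty $U$, whether or not it contains an accurate cohort. The first says that four audits certify the progress of $T$ gradient steps. Let $\kappa'=32\lambda^2\kappa/(\gamma^2(1-\beta)^2)$.

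\begin{lemma}[Successful Epochs]\label{lem:success}
A successful epoch decreases $f(\bar w)$ by at least $T\gamma^2(1-\beta)^2\nu^2/(64L)$. In task (P\L) it also multiplies $f(\bar w)-f^\star$ by at most $e^{-T/(3\kappa')}$.
\end{lemma}

In task (P\L), the server therefore also stops after $\lceil3\kappa'\log(\Delta/\epsilon)/T\rceil$ successes and outputs $\bar w$. Both stopping rules always give a correct output.

The second lemma says that failures remove candidates. Let $K=4+16\lambda/(\gamma(1-\beta))$.

\begin{lemma}[Failed Epochs]\label{lem:fail}
Condition on the history before an epoch, which determines whether the epoch fails. If it fails, at least one of the following holds.
\begin{enumerate}
\item[(a)] With probability at least $1/(2K)$, the scheme stops or at most $(1-\gamma p/4)|U|$ cohorts survive.
\item[(b)] With probability at least $1/(2\log N)$, at most $p|U|$ cohorts survive.
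\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:menu}
Suppose that Assumption~\ref{ass:loss} holds and that $\cH$ contains a $\beta$-accurate cohort. Let $\bar\tau=\max_{\alpha\in\cH}\tau_\alpha$. Then \texttt{AuditedVoting} returns a solution with probability one. With $T=N$, it makes $O(\Lambda(N)\log(e|\cH|))$ audits in expectation. With $T=\min\{N,\lceil\tau_m/\bar\tau\rceil\}$, its expected runtime is
\[
O\big(\bar\tau N+\tau_m\Lambda(N)\log(e|\cH|)\big).
\]
\end{theorem}

\subsection{The Best Cohort in Hindsight}

The server need not be told which sizes or delays to consider. It can double a time budget and let $\cH$ consist of the simple cohorts that the budget can afford.

\begin{theorem}\label{thm:hindsight}
Under Assumption~\ref{ass:loss}, there is a scheme that is given no information about the heterogeneity, returns a solution with probability one, and has expected runtime
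\[
O\Big(\min_{\alpha\text{ simple and }\beta\text{-accurate}}\Big\{\tau_\alpha N+\tau_m\,k_\alpha\log\frac{em}{k_\alpha}\,\Lambda(N)\Big\}\Big).
\]
\end{theorem}

\begin{remark}[Runtime]
Take $\beta=0.96$. For every subset $S$ with $B_S<1$ and error floor at most $\epsilon/4$, the first term is at most a constant times the runtime bound that~\cite{source} obtains from known constants, provided $\epsilon\le\Delta/2$. The second term replaces the warm-up. It grows more slowly than $\log\log(1/\epsilon)$ as $\epsilon\to0$.
\end{remark}

\subsection{Computational Efficiency}

Voting enumerates $\cH$, which takes $m^{O(k)}d$ operations per round for cohorts of size $k$. When the fast clients have bounded dissimilarity, it suffices to keep one cohort and update it by exponentiated gradient steps~\cite{kw}.

\begin{proposition}\label{prop:efficient}
Suppose that Assumption~\ref{ass:loss} holds. Suppose also that, for a known $G\ge1$, the $n$ fastest clients satisfy $\norm{\nabla f_i-\nabla f}\le G\norm{\nabla f}$ wherever $\norm{\nabla f}>\nu$. If some cohort of these clients, of any size and with any weights, is $\beta$-accurate, then a solution can be found in expected time
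\[
O\big(\tau_nN+\tau_m\,G^2\log(en)\log N\big)
\]
with $O(md)$ arithmetic operations per round on average.
\end{proposition}

\section{A Lower Bound on Full Participation}\label{sec:lower}

Now let $m=n+1$. Clients $1,\dots,n$ are fast and client $m$ is the straggler. We first construct hard global losses, and then fast clients that contain an accurate cohort for each of them.

\subsection{The Hard Losses}

Fix integers $q\ge3$ and $D\ge1$, and a positive multiple $W$ of $q$. Let $P=C_0WD$, where $C_0$ is a sufficiently large constant depending on $\beta$. Put
\[
Z=P^5,\qquad M=P^7,\qquad \delta=P^{-11},\qquad t^\star=3D+2 .
\]
We use four functions on $\R$, each with a Lipschitz derivative:
\begin{itemize}
\item a fixed nondecreasing $\sigma$ that is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$;
\item a fixed $\chi$ with values in $[0,1]$ that is $0$ outside $(0,1)$ and $1$ on $[\frac13,\frac23]$;
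\item $A(x)=(1-x^2)_+^2$;
\item the even function $\psi$ with $\psi(0)=0$ and $\psi'(x)=\min\{x,(2P-x)_+\}$ for $x\ge0$. Thus $\psi(x)=x^2/2$ for $|x|\le P$, and $0\le\psi\le P^2$.
\end{itemize}

The variable is $w=(t,y,z)\in\R\times\R^D\times\R^D$. The hidden parameter is $\omega\in\{0,\dots,W-1\}^D$, and its residues are $a_\ell=\omega_\ell\bmod q$. Let $\rho_{\omega_\ell}$ be the $W$-periodic sawtooth that equals $-x+W\sigma(x-\omega_\ell)$ on $[0,W]$. For each \emph{level} $\ell\in[D]$ define
\begin{gather*}
\zeta_\ell=z_\ell/Z-2a_\ell,\qquad \pi_\ell=\prod_{j\le\ell}A(\zeta_j),\qquad \chi_\ell=\sum_{j\equiv a_\ell\ (\mathrm{mod}\ q)}\chi(y_\ell-j),\\
v_\ell=\rho_{\omega_\ell}(y_\ell)+M\chi_\ell\,\psi(\zeta_\ell),\qquad u_\ell=\psi\big((t-3\ell)_+\big),\qquad\theta_\ell=\sigma\big(4(t-3\ell)\big),
\end{gather*}
with $\pi_0=1$. Let $Q_0(t^\star)=0$ and $Q_0'(t)=\max\{-1,P^8(t-t^\star)\}+\min\{t,0\}$. Put
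\[
Q=Q_0(t)+\frac{P^8}{2}\sum_\ell\operatorname{dist}\big(z_\ell/Z,[0,2q]\big)^2 .
\]
The hard loss is
\begin{equation}\label{eq:F}
F_\omega=Q+\sum_{\ell=1}^Du_\ell(1-\pi_\ell)+\delta\sum_{\ell=1}^D\theta_\ell(\pi_{\ell-1}-\pi_\ell)v_\ell .
\end{equation}

The coordinate $t$ acts as a clock. Moving it far past $3\ell$ pays only if $z_1,\dots,z_\ell$ encode the correct residues. At the first wrong level the loss slopes down in $y_\ell$, except in the unit intervals with residue $a_\ell$. In those intervals a much steeper slope leads $z_\ell$ to its correct value. One of them also contains the rise of the sawtooth, and the steep slope makes the position of the rise irrelevant up to a small relative error. So the server can test residues, at a cost of order $q$, or bisect for the rise, at a cost of order $\log(W/q)$. Either way it learns only the $\log q$ bits of $a_\ell$ about the cohort.

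\begin{lemma}[Loss]\label{lem:pl}
$F_\omega$ is smooth and P\L{} with condition number at most $P^{C_1}$, where $C_1$ is an absolute constant and the smoothness and P\L{} constants do not depend on $\omega$. Its minimum is $0$ and $F_\omega(0)\le t^\star$. If $|\zeta_\ell|\ge1$ for some $\ell\le D/2$, then $F_\omega>t^\star/3$.
\end{lemma}

Write $F_a$ for the loss whose hidden parameter is the residue vector $a$ itself.

\begin{lemma}[Only Residues Matter]\label{lem:residue}
$\norm{\nabla F_a-\nabla F_\omega}\le\frac\beta2\norm{\nabla F_\omega}$ everywhere.
\end{lemma}

There are $q^D$ losses $F_a$. The next lemma approximates all of them by averages drawn from a pool that is much smaller when $k$ is large.

\begin{lemma}[Cohorts]\label{lem:cohort}
Let $q$ be prime, $D=kb$ and $C_2=1+\lceil24/\beta\rceil$. There is a list of $kq^{C_2b}$ smooth losses with the following property. For every $\omega$, the average $\widehat F$ of some $k$ of them satisfies $\norm{\nabla\widehat F-\nabla F_\omega}\le\beta\norm{\nabla F_\omega}$ everywhere.
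\end{lemma}

A \emph{local query} at $w$ returns the germ of a function at $w$, and hence its value and all derivatives that exist there.

\begin{lemma}[Queries]\label{lem:query}
Let $D$ be even, $W=q2^q$ and $\omega$ uniform. An algorithm that makes fewer than $\frac D4\lfloor q/24\rfloor-1$ local queries to $F_\omega$ outputs a point with $F_\omega\le t^\star/3$ with probability at most $1/2$.
\end{lemma}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
For each $\beta\in(0,1)$ there is $C$ such that the following holds. Let $L,\mu,\Delta>0$ and $\kappa=L/\mu$, and suppose that
\[
\kappa\ge\max\{C,(k\log n)^C\},\qquad n\ge k(\log\kappa)^C .
\]
Then there are fixed losses $f_1,\dots,f_n$ and a random loss $f_m$, in dimension $O(k\log n)$, such that:
\begin{enumerate}
\item $f$ is always $L$-smooth and $\mu$-P\L{}, with $f(0)-f^\star\le\Delta$;
\item the average of some $k$ fast clients always satisfies~\eqref{eq:acc} at every $w$;
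\item every randomized algorithm that reaches $f(w)-f^\star\le\Delta/3$ with probability at least $2/3$ makes $\Omega\big(k\log(n/k)\,\Lambda(\kappa)\big)$ local queries to $f_m$ in expectation, even if it knows $f_1,\dots,f_n$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax Runtime]\label{cor:tight}
Let $\tau_1=\dots=\tau_n\le\tau_m$. Consider all instances, in all dimensions, that satisfy Assumption~\ref{ass:loss} and in which the average of some $k$ fast clients is $\beta$-accurate. Suppose that $N\ge\max\{C,(k\log n)^C\}$ and $n\ge k(\log N)^C$ for a large enough $C=C(\beta)$.
\begin{enumerate}
\item In task (NC), and in task (P\L) with $\Delta e^{-\kappa}\le\epsilon\le\Delta/3$, the minimax expected number of rounds that include the straggler is $\Theta(k\log(n/k)\Lambda(N))$.
\item In task (NC), the minimax expected runtime is
\[
\Theta\Big(\tau_1N+\tau_m\,k\log\frac nk\cdot\frac{\log N}{\log\log N}\Big).
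\]
\end{enumerate}
\end{corollary}

\begin{remark}[Pairwise Heterogeneity]
The lower bound for $k=1$ also holds when accuracy comes from the pairwise constants of~\cite{source}. Give the fast clients the losses $\pm F_a$, over all $a$, and give the straggler $F_\omega$. Then $f=F_\omega/m$. By Lemma~\ref{lem:residue}, the straggler and the client with loss $F_a$ have pairwise constants $\beta m/2$ and $0$. The set $S$ of all fast clients then has $B_S=\beta^2/2$ and $\Gamma_S=0$. The only thing missing from its weights is the identity of one proxy, and Lemma~\ref{lem:query} still applies.
\end{remark}

Finally, loss values cannot be dropped from the reports.

\begin{proposition}[Gradients Only]\label{prop:gradonly}
There is an absolute $c>0$ such that the following holds for all sufficiently large $n$ and $\kappa$. Suppose that the straggler reports only gradients. Then solving task (P\L) with $\epsilon=\Delta/3$ and success probability $2/3$ takes $\Omega(\min\{n,\kappa^c\})$ expected queries to the straggler in the worst case. This holds even if $d=2$ and $f$ equals the loss of one of the fast clients.
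\end{proposition}

\section{Conclusion}

A server can train almost as fast as the best simple accurate cohort without knowing the heterogeneity. In the range of Corollary~\ref{cor:tight}, the price is $\Theta(\log N/\log\log N)$ full rounds for each bit needed to name the cohort. Our analysis assumes exact reports and no local steps, does not optimize the dependence on $1-\beta$, and uses non-convex losses in the lower bound. We have not evaluated the scheme experimentally. Extending the matching bounds to noisy reports is a natural next step.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:success}}

On success, $f(w_0)-f(w_T)\ge R_0\ge Tc_i$. Since $s_i\ge(1-\beta)\nu$, this is the first claim.

In task (P\L), let $\Delta_0$ and $\Delta_1$ be the gaps of the old and new anchors. A step $r$ that is not wild satisfies
\[
f(w_r)-f^\star\le\frac{\norm{\nabla f(w_r)}^2}{2\mu}\le\frac{\lambda^2s_r^2}{2\mu(1-\beta)^2}=\kappa'c_r .
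\]
Taking $r=i$ gives $\Delta_1\le\kappa'c_i$. Hence $\Delta_1\le\Delta_0-Tc_i\le\Delta_0-T\Delta_1/\kappa'$. If $T\le2\kappa'$, the claim follows from $1+x\ge e^{x/2}$ on $[0,2]$.

Let $T>2\kappa'$. Taking $r=j$ gives $R_j\le f(w_j)-f(w_T)\le\kappa'c_j$. By the choice of $j$, we have $R_r\le\kappa'c_r$ for every $r$, so $R_{r+1}\le(1-1/\kappa')R_r$. Also $R_0\le\Delta_0$. Therefore
\[
\Delta_1\le\kappa'c_i\le\frac{2\kappa'}{T}R_{\lfloor T/2\rfloor}\le e^{-\lfloor T/2\rfloor/\kappa'}\Delta_0\le e^{-T/(3\kappa')}\Delta_0 .
\]

\subsection{Proof of Lemma~\ref{lem:fail}}

Write $G_r=\norm{\nabla f(w_r)}$. Suppose that $G_r>\nu$ and that $\alpha$ survives an audit of $w_r$. Then
\begin{equation}\label{eq:survive}
(1-\beta)G_r\le\norm{g_\alpha}\le(1+\beta)G_r,\qquad \ip{g_\alpha}{\nabla f(w_r)}\ge\gamma\norm{g_\alpha}G_r .
\end{equation}
The last inequality holds because~\eqref{eq:acc} gives $2\ip{g_\alpha}{\nabla f(w_r)}\ge\norm{g_\alpha}^2+\gamma^2G_r^2$.

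\paragraph{Failure in line~\ref{line:split}.} Either $G_r\le\nu$ and the scheme stops, or the choice $s_r=(1-\beta)G_r$ was allowed and did not work. In the second case fewer than $(1-p)|U|$ cohorts survive, by~\eqref{eq:survive}. So (a) holds.

\paragraph{Failure in line~\ref{line:wild}.} A wild step has $G_r>\nu$, and the survivors of its audit have $\norm{g_\alpha}>\lambda s_r$. So auditing a wild step leaves at most $p|U|$ cohorts, and (b) holds.

\paragraph{Failure in line~\ref{line:probe}.} Call a step that is not wild \emph{good} if $G_r\ge s_r/2$ and $\ip{\bar g_r}{\nabla f(w_r)}\ge\gamma G_r/2$, and \emph{weak} otherwise.

Auditing a weak step either stops the scheme or leaves a fraction $x\le1-\gamma/4$ of $U$. Indeed, if $\nu<G_r<s_r/2$, the survivors have $\norm{g_\alpha}<s_r$, so $x\le p\le1/e$. If instead the inner product condition fails, then~\eqref{eq:survive} gives $x\gamma-(1-x)<\gamma/2$, so $x\le1-\gamma/4$.

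By smoothness and $\norm{\bar g_r}\le1$,
\[
e_r\le4c_r-\frac{\gamma s_r}{4L}\ip{\bar g_r}{\nabla f(w_r)} .
\]
Hence $e_r\le0$ for good steps and $e_r\le Kc_r$ for weak steps. The total excess of steps $a,\dots,T-1$ is $E=f(w_T)-f(w_a)+2R_a>R_a$.

If the weak steps in this interval have total promise at least $R_a/(2K)$, the sampled audit gives (a). Otherwise consider \texttt{Bisect}. From an interval of excess $E'>0$, it moves to a half of excess $E''$ with probability at most $E''_+/E'$. Multiplying along the path, it ends at step $r$ with probability at most $(e_r)_+/E$. So it never ends at a good step, and it ends at a weak step with probability at most $1/2$. With probability at least $1/2$ it ends at a wild step, whose iterate has been audited as an endpoint. This gives (b).

\subsection{Proofs of Theorems~\ref{thm:menu} and~\ref{thm:hindsight}}

Let $\Phi=1+\log|V|$ while the scheme runs and $\Phi=0$ after it stops. An accurate cohort survives, so $\Phi$ is nonnegative and nonincreasing. In case (a) of Lemma~\ref{lem:fail}, its expected decrease is at least $\gamma p/(8K)$. In case (b) it is at least $\log(1/p)/(2\log N)\ge p/4$, because $1/p\ge\sqrt{\log N}$. So the expected number of failed epochs is $O(\Lambda(N)\log(e|\cH|))$.

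By Lemma~\ref{lem:success} there are $O(N/T)$ successful epochs. An epoch has at most $T$ fast rounds. Given the past, it has at most $5+\lceil\log_2N\rceil/\log N\le7$ audits in expectation. This proves the claim for $T=N$. For $T=\min\{N,\lceil\tau_m/\bar\tau\rceil\}$, an epoch takes expected time at most $9\tau_m$, and $N/T\le1+N\bar\tau/\tau_m$. This proves Theorem~\ref{thm:menu}.

For Theorem~\ref{thm:hindsight}, let $\operatorname{cost}(\alpha)$ be the expression in braces. There are at most $(em/k)^k$ supports of size at most $k$, and each carries at most $1+(em/k)^k$ simple cohorts. So there are at most $(em/k)^{3k}$ simple cohorts of size at most $k$.

For $\mathcal T=\tau_m,2\tau_m,4\tau_m,\dots$, let $\cH$ be the set of simple cohorts of cost at most $\mathcal T$, and skip the stage if it is empty. Otherwise $\bar\tau N\le\mathcal T$ and $\tau_m\Lambda(N)\log(e|\cH|)\le4\mathcal T$. Run \texttt{AuditedVoting} afresh, and abandon the run if $V$ becomes empty or its time would exceed $C\mathcal T$. Any output is correct. Once $\mathcal T$ reaches the least cost of a simple accurate cohort, Markov's inequality shows that each stage finishes with probability at least $3/4$, for a suitable $C$. The budgets double, so the expected total time is at most a constant times that cost.

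\subsection{Proof of Proposition~\ref{prop:efficient}}

Run the epochs with $\beta'=(1+\beta)/2$ in place of $\beta$, with $T=\min\{N,\lceil\tau_m/\tau_n\rceil\}$, and with $V=\{\alpha\}$. Initially $\alpha$ is uniform on $[n]$. Suppose that an epoch deletes $\alpha$ through an audit at $w$. The convex function
\[
x\mapsto\Big\lVert\sum_{i\le n}x_i\big(\nabla f_i(w)-\nabla f(w)\big)\Big\rVert\Big/\norm{\nabla f(w)}
\]
exceeds $\beta'$ at $\alpha$ and is at most $\beta$ at the accurate cohort $\alpha^\star$. Its gradient $\xi$ at $\alpha$ therefore satisfies $\ip{\xi}{\alpha-\alpha^\star}\ge(1-\beta)/2$, and $\norm{\xi}_\infty\le G$.

At the end of that epoch, multiply each $\alpha_i$ by $e^{-\eta\xi_i}$ with $\eta=(1-\beta)/(2G^2)$, normalize, and reset $V=\{\alpha\}$. By Hoeffding's lemma, $\mathrm{KL}(\alpha^\star\Vert\alpha)$ decreases by at least
\[
\eta\ip{\xi}{\alpha-\alpha^\star}-\eta^2G^2/2\ge(1-\beta)^2/(8G^2).
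\]
It starts at no more than $\log n$, so there are $O(G^2\log n)$ deletions. By Lemma~\ref{lem:fail} with $|U|=1$, a failed epoch causes a deletion or a stop with probability $\Omega(1/\log N)$. So the expected number of failed epochs is $O(G^2\log(en)\log N)$. Successful epochs and the time per epoch are bounded as before.

\subsection{Derivatives of the Hard Losses}\label{app:deriv}

Write $F=F_\omega$. We use throughout that $P$ is large and that
\[
\delta|v_\ell|\le2P^{-2},\qquad \theta_{\ell+1}\le\theta_\ell\le288u_\ell,\qquad 0\le\pi_{\ell-1}-\pi_\ell\le1-\pi_\ell .
\]
These inequalities give
\begin{equation}\label{eq:sandwich}
Q+\tfrac12\sum_\ell u_\ell(1-\pi_\ell)\le F\le Q+2\sum_\ell u_\ell(1-\pi_\ell).
\end{equation}
Directly from the definitions, $Q_0\le t^\star(Q_0')^2$ and $Q\le P^2\norm{\nabla Q}^2$.

Everywhere, $|\partial_t(F-Q)|\lesssim DP\le P^2$. The partial derivatives of $F-Q$ in $y_\ell$ are $\lesssim\delta MP^2=P^{-2}$, and those in $z_\ell$ are $\lesssim DP^2/Z\le P^{-2}$. Hence
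\begin{equation}\label{eq:global}
\norm{\nabla(F-Q)}\lesssim P^2,\qquad\norm{\nabla_{y,z}(F-Q)}\lesssim1/P .
\end{equation}
Let $\mathcal B=\{t\le t^\star+1\text{ and }z_\ell/Z\in[-1,2q+1]\text{ for all }\ell\}$. Outside $\mathcal B$ we have $\norm{\nabla Q}\ge P^3$, so
\begin{equation}\label{eq:outside}
\norm{\nabla F}\ge\tfrac12\norm{\nabla Q}\ge\tfrac12P^3\qquad\text{outside }\mathcal B .
\end{equation}

Inside $\mathcal B$, all arguments of $\psi$ lie in its quadratic range. Put
\begin{gather*}
\pi_{\ell,j}=\prod_{\ell<i\le j}A(\zeta_i),\qquad \phi_\ell=\delta\theta_\ell\pi_{\ell-1}\big(1-A(\zeta_\ell)\big),\\
\Xi_\ell=|A'(\zeta_\ell)|\,\pi_{\ell-1}\sum_{j\ge\ell}\pi_{\ell,j}u_j,\qquad Y=\sum_\ell(t-3\ell)_+(1-\pi_\ell).
\end{gather*}
With the convention $\theta_{D+1}v_{D+1}=0$, differentiating~\eqref{eq:F} gives
\[
Z\partial_{z_\ell}F=Z\partial_{z_\ell}Q-A'(\zeta_\ell)\pi_{\ell-1}\sum_{j\ge\ell}\pi_{\ell,j}\big(u_j+\delta\theta_jv_j-\delta\theta_{j+1}v_{j+1}\big)+\phi_\ell M\chi_\ell\zeta_\ell .
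\]
Each bracket is at least $u_j/2$, so each of the three terms is zero or has the sign of $\zeta_\ell$. Thus, in $\mathcal B$,
\begin{align}
Z|\partial_{z_\ell}F|&\ge\Xi_\ell/2+\phi_\ell M\chi_\ell|\zeta_\ell|,\label{eq:dz}\\
\partial_{y_\ell}F&=\phi_\ell\big(\rho_{\omega_\ell}'(y_\ell)+M\chi_\ell'\zeta_\ell^2/2\big),\label{eq:dy}\\
|\partial_tF-Q_0'-Y|&\le1/4.\label{eq:dt}
\end{align}
Call the intervals $[3\ell+\frac1{12},3\ell+\frac16]$ \emph{ramps}. Off the ramps every $\theta_\ell'$ vanishes, and so does the left side of~\eqref{eq:dt}. Note also that $\rho_{\omega_\ell}'(y_\ell)=-1$ unless $\chi_\ell=1$.

Call level $\ell$ \emph{centered} if $|\zeta_\ell|\le P^{-2}$. If levels $1,\dots,j$ are centered, then $1-\pi_j\le2DP^{-4}$. The following two claims concern points of $\mathcal B$.

\paragraph{Claim A.} \emph{Let $\ell$ be the first level that is not centered, and let $t\ge3\ell+\frac14$. Then $\norm{\nabla_{y,z}F}\ge P^{-O(1)}$. If also $|\zeta_\ell|\le0.9$, then $\norm{\nabla F}\gtrsim P^{-7}$.}

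Here $\theta_\ell=1$, $u_\ell\ge1/32$ and $\pi_{\ell-1}\ge1/2$. If $|\zeta_\ell|\le0.9$, then $\Xi_\ell\gtrsim P^{-2}$ and~\eqref{eq:dz} applies. Otherwise $\phi_\ell\gtrsim\delta$. If in addition $\chi_\ell\ge P^{-20}$, then~\eqref{eq:dz} applies again. If $\chi_\ell<P^{-20}$, then $|\chi_\ell'|\lesssim\sqrt{\chi_\ell}\le P^{-10}$, because $\chi$ is nonnegative with a Lipschitz derivative. Then $M|\chi_\ell'|\zeta_\ell^2\lesssim1/P$, and~\eqref{eq:dy} gives $|\partial_{y_\ell}F|\ge\phi_\ell/2$.

\paragraph{Claim B.} \emph{If $0\le t\le t^\star-1$, then $\norm{\nabla F}\ge P^{-O(1)}$. If $t$ lies on a ramp, then $\norm{\nabla F}\gtrsim P^{-7}$.}

We may assume $|\partial_tF|<1/4$. Since $Q_0'=-1$, \eqref{eq:dt} gives $1/2<Y<3/2$. An initial run of centered levels contributes at most $6D^3P^{-4}\le1/4$ to $Y$. So there is a first level $\ell$ that is not centered, and $\sum_{j\ge\ell}(t-3j)_+>1/4$. This forces $t>3\ell+\frac14$, and Claim~A applies. If $|\zeta_\ell|>0.9$, then $\frac32>Y\ge\frac34(t-3\ell)$, so $t<3\ell+2$ and $t$ is on no ramp. On a ramp, therefore, the second bound of Claim~A applies.

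\subsection{Proof of Lemma~\ref{lem:pl}}

All exponents $O(1)$ here and in Claims A and B are absolute. The function $F-Q$ is a sum of $O(D)$ products. Each product has at most $D$ factors with values in $[0,1]$ and a bounded number of other factors. The values, derivatives and derivative Lipschitz constants of all factors are at most $P^{O(1)}$. So $F$ is $P^{O(1)}$-smooth. By~\eqref{eq:sandwich}, $F\ge0$, with equality when $t=t^\star$ and $\zeta=0$. Also $F(0)=Q_0(0)\le t^\star$.

We next show $F\le P^{O(1)}\norm{\nabla F}^2$. Outside $\mathcal B$ this follows from~\eqref{eq:sandwich}, \eqref{eq:outside} and $Q\le P^2\norm{\nabla Q}^2$. For $t\le0$ we have $F=Q$ near the point. On the rest of $\mathcal B$ we have $F\le P^{O(1)}$. So Claim~B settles $t\le t^\star-1$, and Claim~A settles $t\ge t^\star-1$ unless all levels are centered.

In that last case, \eqref{eq:dz} gives $\norm{\zeta}\lesssim Z\norm{\nabla_zF}$. Both $F-Q_0$ and $Y$ are at most $P^{O(1)}\norm{\zeta}^2$, and $\norm\zeta\le1$. Finally $Q_0\le t^\star(|\partial_tF|+Y)^2$, since $t$ is off the ramps. The inequality follows.

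For the last statement, let $|\zeta_\ell|\ge1$ with $\ell\le D/2$, and put $x=t-3\ell$. Then $F\ge Q_0+u_\ell/2$. If $x>P$, this is at least $P^2/4$. Otherwise we use $Q_0\ge t^\star-t-\frac12$ to get
\[
F\ge t^\star-3\ell-\tfrac12-x+x_+^2/4\ge t^\star-3\ell-\tfrac32\ge\tfrac{3D+1}2>t^\star/3 .
\]

\subsection{Proof of Lemma~\ref{lem:residue}}

Outside $\mathcal B$, use~\eqref{eq:global} for both functions, together with~\eqref{eq:outside}. Inside $\mathcal B$, the difference is $E=F_\omega-F_a=\sum_\ell\phi_\ell d_\ell$, where $d_\ell=\rho_{\omega_\ell}(y_\ell)-\rho_{a_\ell}(y_\ell)$. We have $|d_\ell|,|d_\ell'|\lesssim P$, and $d_\ell'=0$ unless $\chi_\ell=1$.

\emph{The $z$ coordinates.} Differentiating as in Appendix~\ref{app:deriv} gives $Z|\partial_{z_\ell}E|\lesssim\delta P\,\Xi_\ell$. By~\eqref{eq:dz}, $|\partial_{z_\ell}E|\lesssim\delta P|\partial_{z_\ell}F|$.

\emph{The $y$ coordinates.} We have $|\partial_{y_\ell}E|\lesssim P\phi_\ell$, and we may assume $\chi_\ell=1$. If $|\zeta_\ell|\ge\frac12$, then~\eqref{eq:dz} gives $M\phi_\ell\le2Z|\partial_{z_\ell}F|$. If $|\zeta_\ell|<\frac12$, then $1-A(\zeta_\ell)\le|A'(\zeta_\ell)|$. So $\phi_\ell\lesssim\delta\,\Xi_\ell$, and the same inequality holds. Hence $|\partial_{y_\ell}E|\lesssim(PZ/M)|\partial_{z_\ell}F|=|\partial_{z_\ell}F|/P$.

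\emph{The $t$ coordinate.} The derivative $\partial_tE$ vanishes off the ramps. On a ramp, $|\partial_tE|\lesssim\delta P=P^{-10}$, while $\norm{\nabla F}\gtrsim P^{-7}$ by Claim~B.

Summing squares gives $\norm{\nabla E}\lesssim\norm{\nabla F}/P$, which suffices for large $C_0$.

\subsection{Proof of Lemma~\ref{lem:cohort}}

Split the levels into $k$ consecutive blocks $I_1,\dots,I_k$ of length $b$. Write $a=(a^1,\dots,a^k)$ with $a^g\in\F_q^b$, and $a^{<g}=(a^1,\dots,a^{g-1})$. Let $b'=\lceil24/\beta\rceil b$.

\paragraph{A tree code.} We need maps $h_g:(\F_q^b)^{g-1}\to\F_q^{b'}$ with the following property. If $\tilde a$ and $a$ first differ in block $j$, then for $1\le s\le k-j$,
\begin{equation}\label{eq:code}
\#\{g\in(j,j+s]:h_g(\tilde a^{<g})=h_g(a^{<g})\}\le\beta s/8 .
\end{equation}
We recall the standard random construction. Put $h_g(a^{<g})=\sum_{i<g}X_{g-i}a^i$, with independent uniform matrices $X_1,X_2,\ldots\in\F_q^{b'\times b}$. Fix a difference string $(x_0,\dots,x_{s-1})$ with $x_0\ne0$. The vectors $X_ix_0+\dots+X_1x_{i-1}$, for $i=1,\dots,s$, are independent and uniform. More than $\beta s/8$ of them vanish with probability at most $2^sq^{-3bs}$. There are at most $q^{bs}$ such strings, and $\sum_{s\ge1}(2q^{-2b})^s<1$. So some choice of matrices satisfies~\eqref{eq:code}.

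\paragraph{The clients.} Let $o=(g-1)b$, and write $\Pi(a^{<g})$ for the function $\pi_o$. Then
\begin{gather*}
F_a=Q+\sum_\ell u_\ell+\sum_{g=1}^k\Pi(a^{<g})J_g(a^g),\\
J_g(a^g)=\sum_{\ell\in I_g}\big(-u_\ell\pi_{o,\ell}+\delta\theta_\ell(\pi_{o,\ell-1}-\pi_{o,\ell})v_\ell\big).
\end{gather*}
The function $J_g(a^g)$ depends on $a$ only through $a^g$. For $g\in[k]$, $h\in\F_q^{b'}$ and $x\in\F_q^b$, client $(g,h,x)$ has the loss
\[
Q+\sum_\ell u_\ell+k\,J_g(x)\sum_{\tilde a^{<g}:\ h_g(\tilde a^{<g})=h}\Pi(\tilde a^{<g}).
\]
There are $kq^{C_2b}$ clients. Let $\widehat F$ be the average of the $k$ clients $(g,h_g(a^{<g}),a^g)$. By Lemma~\ref{lem:residue}, it suffices to show $\norm{\nabla\widehat F-\nabla F_a}\le\frac\beta2\norm{\nabla F_\omega}$.

\paragraph{Collisions.} Fix a point $w$. Choose $\tilde a$ so that $|z_\ell/Z-2x|\ge1$ for every $\ell$ and every residue $x\ne\tilde a_\ell$. For a string that is not a prefix of $\tilde a$, the function $\Pi$ vanishes at $w$ together with its gradient. If $\tilde a=a$, there is nothing to prove. Otherwise let $j$ be the first block in which they differ, and let $\mathcal C=\{g>j:h_g(\tilde a^{<g})=h_g(a^{<g})\}$. At $w$,
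\[
\nabla\widehat F-\nabla F_a=\sum_{g\in\mathcal C}\nabla\big[\Pi(\tilde a^{<g})J_g(a^g)\big].
\]
This sum has at most one term per level, of the same form as in~\eqref{eq:F}. So it obeys both bounds in~\eqref{eq:global}. By~\eqref{eq:outside}, we may therefore assume $w\in\mathcal B$.

Let $\Sigma_g=\sum_{\ell\in I_g}(t-3\ell)_+$, which is nonincreasing in $g$, and let $\Sigma=\sum_{g>j}\Sigma_g$. If $\Sigma_g=0$, then $J_g$ and its gradient vanish at $w$. So assume $\Sigma_g>0$ for some $g\in\mathcal C$. By~\eqref{eq:code} with $s=1$, we have $g\ge j+2$, and hence $\Sigma\ge\Sigma_{j+1}\ge3$.

Since $\tilde a^j\ne a^j$, we have $\pi_\ell=0$ in all blocks after $j$. Thus $Y\ge\Sigma$, and~\eqref{eq:dt} gives
\[
\norm{\nabla F_\omega}\ge\partial_tF_\omega\ge\Sigma-\tfrac54\ge\Sigma/2 .
\]
On the other hand, \eqref{eq:code} and summation by parts give $\sum_{g\in\mathcal C}\Sigma_g\le\beta\Sigma/8$. So the $t$ component of $\nabla\widehat F-\nabla F_a$ is at most $\beta\Sigma/8+O(P^{-2})$ in absolute value. Its other components have norm $\lesssim1/P$. For large $C_0$ the total is at most $\beta\Sigma/4\le\frac\beta2\norm{\nabla F_\omega}$.

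\subsection{Proof of Lemma~\ref{lem:query}}

Say that a point \emph{hits} level $\ell$ if $|\zeta_\ell|\le1$, or if $y_\ell\in[j,j+1]$ for some integer $j\equiv a_\ell\pmod q$. A given point hits for at most four values of $a_\ell$. If it misses, then $A(\zeta_\ell)$ and $\chi_\ell$ vanish near it. The germ of $F_\omega$ is then determined by $\omega_1,\dots,\omega_{\ell-1}$ and one bit, namely whether $y_\ell\bmod W$ exceeds $\omega_\ell$.

We give the algorithm a stronger oracle, which tests each query against the first unrevealed level. On a hit, it reveals $\omega_\ell$ and tests the same point against the next level. On a miss, it reveals the bit and ends the query. Each query thus causes at most one miss. We count the output as one more query. By averaging over its random bits, we may take the algorithm to be deterministic.

When level $\ell$ is first tested, $\omega_\ell$ is uniform and independent of the past. After $s-1$ misses at this level, the bits confine $\omega_\ell$ to one of at most $2^{s-1}$ disjoint intervals, and they determine the next point tested. That point hits for at most $4(|I|/q+1)$ values in an interval $I$. So for $s\le q$, the first hit occurs at test $s$ with probability at most
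\[
4/q+2^{s+1}/W\le6/q .
\]

Call a level \emph{cheap} if it is hit within $\lfloor q/24\rfloor$ tests. Each level is cheap with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, fewer than $D/4$ of the first $D/2$ levels are cheap. By Lemma~\ref{lem:pl}, a successful output hits all of these $D/2$ levels. On that event, success therefore requires at least $\frac D4\lfloor q/24\rfloor$ misses, which is more than the number of queries available.

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}}

Choose a prime $q$ between $\log\kappa/(8C_1)$ and $\log\kappa/(4C_1)$. For large $C$ it exists, it is at least $100$, and $W=q2^q\le e^q\le\kappa^{1/(4C_1)}$. Let $b$ be the largest even integer with $kq^{C_2b}\le n$. The assumption on $n$ gives $2\le b\le\log n$ and $b=\Theta(\log(n/k)/\log\log\kappa)$. Put $D=kb\le\kappa^{1/C}$. Then $P^{C_1}\le\kappa$ for large $C$.

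Take the fast clients from Lemma~\ref{lem:cohort}, repeating some to reach $n$. Draw $\omega$ uniformly and put $f_m=mF_\omega-\sum_{i\le n}f_i$. Then $f=F_\omega$, and local queries to $f_m$ and to $F_\omega$ are equivalent. Rescale values so that $t^\star$ becomes $\Delta$, and rescale arguments so that the smoothness constant becomes $L$. This changes neither condition numbers nor relative errors. Lemmas~\ref{lem:pl} and~\ref{lem:cohort} give the first two properties.

Apply Lemma~\ref{lem:query} to a truncated run of the algorithm. If the algorithm succeeds with probability $2/3$, then with probability at least $1/6$ it makes $\Omega(qD)$ queries. Since $qD=\Theta(k\log(n/k)\Lambda(\kappa))$, the theorem follows.

The upper bounds in the corollary are Theorem~\ref{thm:menu} with $|\cH|=\binom nk$. For the lower bound in task (P\L), the range of $\epsilon$ gives $\kappa\le N\le3\kappa^2$. So Theorem~\ref{thm:lower} applies after enlarging $C$, and $\Lambda(\kappa)=\Theta(\Lambda(N))$. In task (NC), apply it with $\mu=3\nu^2/(2\Delta)$. Then $\kappa=\Theta(N)$, and $\norm{\nabla f(w)}\le\nu$ implies $f(w)-f^\star\le\Delta/3$.

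It remains to justify the term $\tau_1N$. By~\cite[Theorem~2]{carmon}, for every randomized algorithm there is an $L$-smooth function with initial gap at most $\Delta$, in sufficiently high dimension, on which it needs $\Omega(L\Delta/\nu^2)$ value and gradient queries to reach gradient norm $\nu$ with probability $1/2$. Give this function to every client. Every cohort is then accurate, and each round is one query that takes time at least $\tau_1$.

\subsection{Proof of Proposition~\ref{prop:gradonly}}

Take $\beta=1/2$, $D=1$ and $W=q$, so that $\omega=a$, and freeze $t=t^\star$. This gives $q$ functions on $\R^2$,
\[
\bar F_a(y,z)=Q+\big(1-A(\zeta_1)\big)(2+\delta v_1).
\]
At $t=t^\star$ we have $Q_0=Q_0'=0$, and the proof of the P\L{} inequality in Lemma~\ref{lem:pl} needs only the derivatives in $y$ and $z$. So $\bar F_a$ has condition number at most $(C_0q)^{C_1}$. Its minimum is $0$, and $\bar F_a(0)\le3=:\Delta$.

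Let $q=\min\{n,\lfloor\kappa^{1/C_1}/C_0\rfloor\}$. Give the fast clients the losses $\bar F_0,\dots,\bar F_{q-1}$, with repetitions. Draw $a$ uniformly, and choose $f_m$ so that $f=\bar F_a$.

At a point that misses, $\bar F_a>1=\Delta/3$, and $\nabla\bar F_a=(-\delta,\partial_zQ)$ does not depend on $a$. Until its first hit, a deterministic algorithm therefore follows a fixed sequence of points. Each of them hits for at most four values of $a$. With $s$ queries, counting the output, it succeeds with probability at most $4s/q$. Averaging over the algorithm's random bits and truncating as above gives $\Omega(q)$ expected queries.

\end{document}
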